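# The Price of the Emoji Attack

Claude

*Autonomous unpublished manuscript*

## Abstract

A user can ask a language model to pad its answer with filler, and then delete the filler to disrupt a watermark. We determine how much padding is needed to defeat every distortion-free watermark. For an answer of $T$ tokens, the critical overhead has order $\log T\log\log T$. This holds for every model with finitely many next-token distributions, none of them deterministic. Above the threshold, one padded query yields text that has exactly the right distribution and is nearly independent of the key. Below it, a polynomial-time detector withstands every padding schedule fixed in advance. We also show that ciphers and text-dependent padding can be survived at any constant overhead, and we derive an unconditional limit on the deletions that pseudorandom codes can tolerate.

## 1 Introduction

Kirchenbauer et al. (2023) watermark a language model by favoring a keyed "green list" of tokens at each step. Of the attacks they catalog, they regard *generative attacks* as the strongest. Their main example is the emoji attack of Goodside (2023), in which the user requests an emoji after every token and deletes the emojis afterwards. A second example asks the model to substitute one letter for another. Neither attack needs a paraphraser or a judge of quality. The defense they propose is to train the model to refuse.

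Could a better watermark make refusal unnecessary? A single fixed green list is unaffected by padding (Zhao et al., 2024), but it biases the model. Schemes that preserve the output distribution can tolerate independent random deletions (Christ & Gunn, 2024). A padding attacker, however, chooses where the filler goes.

In this work we treat padding as a game, and find the overhead at which its winner changes. The *overhead* is the number of tokens generated per token kept.

**Theorem 1.1.** *Fix a language model with finitely many distinct next-token distributions, none of them a point mass. There are constants $0<c<C$ such that the following hold as the answer length $T$ grows.*

1. *There is a padding attack with overhead $C\log T\log\log T$ that defeats every distortion-free watermark. Any detector with false positive rate $\alpha$ flags its output with probability at most $\alpha+o(1)$.*
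2. *There is a distortion-free watermark that survives every padding attack with overhead at most $c\log T\log\log T$. Its detector runs in polynomial time, and both error rates are at most $1/T$.*

The proofs give more than this.

- The attack uses one query. The sampler may keep state, and the detector may know the model and have unlimited time.
- The choice among the model's distributions may depend on the entire preceding text.
- The defense does not need finiteness. It works whenever token probabilities are bounded away from one.
- On a source of fair bits, the attack also defeats watermarks whose output is only pseudorandom (Section 5).
- At any constant overhead, the defense extends to ciphers, to schedules that react to the text, and to text that has entropy only on average (Section 6).

### 1.1 Notation & threat model

Logarithms are natural. We fix the user's task, so a *model* is a rule giving a distribution $p(\cdot\mid y_{<j})$ for the next token of the answer. We write $q\ge 2$ for a bound on the support sizes of these distributions.

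A *sampler* holds a random key. At step $t$ it receives a distribution $p_t$ and emits a token $x_t$. It may use private coins and remember everything it has seen. It is *distortion-free* if, for every rule computing $p_t$ from $x_{<t}$, its output has law $\prod_t p_t(x_t)$ when averaged over the key and coins.

A *detector* receives the key and a text. It has false positive rate $\alpha$ if each fixed text is flagged with probability at most $\alpha$.

A *padding attack with overhead $L$* uses secret coins to choose a *schedule*
$$1\le a(1)<\dots<a(T)\le LT .$$
At step $a(j)$ the sampler receives $p(\cdot\mid y_{<j})$, and we set $y_j=x_{a(j)}$. At all other steps it receives filler distributions, which may depend on the attacker's coins and on earlier tokens. The attacker publishes the *payload* $y$. Under a distortion-free sampler, $y$ has exactly the law of an unwatermarked answer.

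### 1.2 A caveat: What the game leaves out

We assume that the model follows padding instructions perfectly, however long they are. We also assume that the sampler does not interpret those instructions. Our detector evaluates the model on the user's task, which the green list detector does not need to do.

The results are asymptotic. The constant $c$ is very small, and $C$ is proportional to the number of distinct distributions, which is enormous for a neural network. We make no claim about practical parameters.

## 2 A simple attack with linear overhead

Ask the model for $L$ independent drafts of each token, and have it continue from the draft with a secret random index. This works on every model, but it is expensive.

**Proposition 2.1.** *For every model and every distortion-free watermark, this attack is detected with probability at most $\alpha+\sqrt{qT/(2L)}$. Conversely, for each $T$ there are a binary model and a distortion-free watermark whose error rates are $O(L/T)$ under every padding attack with overhead $L$.*

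*Proof.* Let $\Omega$ be the key together with the sampler's coins. Given $\Omega$, the empirical distribution $\hat p_j$ of the drafts in round $j$ is a function of $y_{<j}$, and $y_j$ is drawn from it. Without conditioning on $\Omega$, these drafts are independent samples from $p(\cdot\mid y_{<j})$. Bounding KL divergence by $\chi^2$ divergence gives
$$I(\Omega;y)=\sum_j\mathbb E\,\mathrm{KL}\big(\hat p_j\,\|\,p(\cdot\mid y_{<j})\big)\le (q-1)T/L .$$
Pinsker's inequality proves the first claim.

For the converse, take $L$ to be an integer. Let $y_j\in\{\pm1\}$ be independent, with distinct means $\mu_j\in[0,1/2]$. The key consists of independent uniform signs $k_{j,i}$. On the $i$th request for the $j$th distribution, the sampler outputs $+1$ with probability $\mu_j$ and $k_{j,i}$ otherwise. It answers other requests with private coins.

Consider $Z=\sum_j(y_j-\mu_j)\sum_{i\le 2L}k_{j,i}$. For a fixed text it has mean zero and variance $O(LT)$. Under an attack, at least $T/2$ payload tokens use an index $i\le 2L$, and each contributes conditional drift $1-\mu_j\ge1/2$. Charging each product to the step at which its later factor is revealed, we see that $Z$ minus this drift is a martingale with variance $O(LT)$. Chebyshev's inequality at the threshold $T/8$ finishes the proof. ∎

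In the converse, the distribution itself tells the sampler which payload token is being written. So part 1 of Theorem 1.1 needs some restriction on the model.

## 3 A more sophisticated attack

Suppose the model uses only the distributions $\mu_0,\dots,\mu_{S-1}$. Divide the response into slots of $S$ tokens. In slot $t$, place $e$ requests $\mu_{e+h_t\bmod S}$ for a shift $h_t$. Each slot thus contains one draft $\xi_{t,\mu}$ from every distribution $\mu$.

The attacker draws an increasing sequence of slots $a(1),\dots,a(T)$ and independent uniform places $e_1,\dots,e_T$. In slot $a(j)$, the shift is set so that place $e_j$ requests $p(\cdot\mid y_{<j})$. This token is $y_j$. All other slots get independent uniform shifts. The payload positions are fixed in advance, so this is a padding attack.

Since $e_j$ is uniform and has not been used before slot $a(j)$, every shift is uniform and independent of the past and of $a$. The key and the drafts are therefore independent of $a$. By distortion-freeness, the drafts are mutually independent with the requested laws.

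Let $P(y)$ be the model's law, and let $P(y\mid\xi)$ be the law of the payload given the drafts. For an independent copy $a'$ of $a$, put
$$\operatorname{ov}(a,a')=\#\{j:a(j)=a'(j)\}.$$

**Lemma 3.1.** $\displaystyle \mathbb E_\xi\sum_y \frac{P(y\mid\xi)^2}{P(y)}\le \mathbb E\,q^{\operatorname{ov}(a,a')}$.

*Proof.* Fix $a,a'$ and a text $y$ with $P(y)>0$, and write $\nu_j=p(\cdot\mid y_{<j})$. The probability that both schedules produce $y$ is $P(y)^2$ times one factor for each coincidence $a(j)=a'(j')$. The factor is $1$ if $\nu_j\ne\nu_{j'}$, and $\mathbf 1\{y_j=y_{j'}\}/\nu_j(y_j)$ otherwise.

Charge this factor to $\max(j,j')$. No index $j$ is charged twice. Indeed, a coincidence of $a(j)$ with an earlier value of $a'$ forces $a(j)<a'(j)$, and the reverse coincidence forces $a'(j)<a(j)$.

Now draw $y\sim P$ one token at a time. A factor has conditional mean $1$ when $j\ne j'$, and at most $q$ when $j=j'$. Their product has mean at most $q^{\operatorname{ov}(a,a')}$. Average over $a$ and $a'$. ∎

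We therefore need a short schedule whose independent copies rarely meet. Random offsets at each of the $\log T$ scales are a natural start. To reach the threshold, we also randomize the local *rate* of padding. A block of tokens earns one unit of credit at each scale and randomly transfers credit between its two halves. It risks only credit that it has actually accumulated, so the rate never becomes negative.

Let $T=2^m$, and identify the payload indices with the leaves of a complete binary tree. A node at depth $i$ covers $s_i=2^{m-i}$ leaves. Let $b(i)$ be the largest power of two dividing $i$, and define
$$w_i^2=\max_{i\le t\le m}2^{(i-t)/2}\,b(t),\qquad 1\le i\le m .$$

> **Algorithm 1: Padding Schedule**
>
> **Input:** $T=2^m$, $q$, and $\varepsilon\in(0,1)$.
>
> 1. Set $\kappa=\lceil C_0\,q\log(2m)\rceil$, where $C_0$ is a large absolute constant. Set $\omega_0=\lceil 2qT/\varepsilon^2\rceil$ and $\omega_i=\lceil\kappa s_iw_i\rceil$ for $i\ge1$.
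> 2. Give the root credit $0$. At a node of depth $i-1$, with credits $X_0,\dots,X_{i-1}$ along its path from the root, set
> $$Y_i=X_{i-1}+1-X_{i-b(i)} .$$
> Draw $\Delta$ uniformly from the integers with $|\Delta|\le\min(Y_i,b(i))/4$. Give the two children credits $X_{i-1}+1+\Delta$ and $X_{i-1}+1-\Delta$.
> 3. Give each node $v$ of depth $i$ an independent uniform offset $O_v\in\{0,\dots,\omega_i-1\}$.
> 4. Writing $v_i(j)$ for the depth-$i$ ancestor of leaf $j$, output
> $$a(j)=\kappa\sum_{\text{leaves }l\le j}X_l+\sum_{i=0}^m\Big(\omega_i\Big\lfloor\frac{j-1}{s_i}\Big\rfloor+O_{v_i(j)}\Big).$$

**Theorem 3.2.** *For $m\ge2$, Algorithm 1 gives a strictly increasing sequence of positive integers with*
$$a(T)=O\big(qT(\log T\log\log T+\varepsilon^{-2})\big),\qquad \mathbb E\,q^{\operatorname{ov}(a,a')}\le1+\varepsilon^2 .$$

The proof is in Appendix A. If $T$ is not a power of two, round it up and truncate the schedule.

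*Proof of Theorem 1.1, part 1.* Compare the true joint law of the key, the drafts and $y$ with the law in which $y\sim P$ is independent of the other two. Under the second law, the detector fires with probability at most $\alpha$. The likelihood ratio is $P(y\mid\xi)/P(y)$, and its variance is at most $\varepsilon^2$ by Lemma 3.1 and Theorem 3.2. By Cauchy–Schwarz, the true detection probability is at most $\alpha+\varepsilon\sqrt\alpha$. Taking $\varepsilon^{-2}=\log T$ gives overhead $O(Sq\log T\log\log T)$. ∎

## 4 A watermark that survives padding

The key is a sequence of independent uniform signs $k_1,\dots,k_n$, where $n=\lfloor LT\rfloor$. Each sign makes half of the probability mass green. This sampler is a one-bit form of known unbiased samplers (Kuditipudi et al., 2024; Hu et al., 2024). Our contribution is the detector.

> **Algorithm 2: Sampling with a Half-Mass Green List**
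>
> 1. At step $t$, partition $[0,1)$ into intervals of lengths $p_t(v)$, in vocabulary order.
> 2. Draw $U$ uniformly from $[0,\frac12)$ if $k_t=+1$, and from $[\frac12,1)$ otherwise.
> 3. Emit the token whose interval contains $U$.

Each $U$ is uniform given the past, so the sampler is distortion-free.

### 4.1 Detecting the watermark

**Recovering signs.** For each token $y_j$, the detector draws a uniform point in that token's interval. It sets $z_j=+1$ if the point is below $1/2$, and $z_j=-1$ otherwise. On watermarked text, $z_j$ is uniform given the past. At most one interval straddles $1/2$, and its contribution to the correlation is nonnegative. Hence
$$\eta_j:=\mathbb E[z_jk_{a(j)}\mid\text{past}]\ \ge\ 1-\max_v p(v\mid y_{<j}).\tag{1}$$

Suppose that always $\eta_j\ge\eta$, where $0<\eta\le1/2$. The detector can compute $\eta_j$. It replaces $z_j$ by a fresh uniform sign with probability $1-\eta/\eta_j$, which makes every correlation exactly $\eta$.

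**Counting chains.** The detector tries every rectangle $[u,v]\times[t,t']$ of payload indices and key positions with $s=v-u\ge T^{1/5}$. Put
$$B=\lfloor\sqrt T\rfloor,\qquad \delta=\frac{8L}{\log B},\qquad \lambda=\frac{t'-t}{s},\qquad \tau_d=\delta\, d\log\frac sd .$$
A step of $d$ payload tokens and $e$ key positions has weight
$$W(d,e)=\frac1{\tau_d}\exp\Big(-\frac{e-\lambda d+\tau_d}{\tau_d}\Big)$$
if $\sqrt s\le d\le s/\log^2T$ and $e\ge\lambda d-\tau_d$. Other steps have weight zero. With $r=\lfloor(\log T)/50\rfloor$, define
$$Z=\sum_{\substack{u\le j_0<\dots<j_r\le v\\ t\le t_0<\dots<t_r\le t'}}\ \prod_{i=1}^rW(j_i-j_{i-1},\,t_i-t_{i-1})\prod_{i=0}^r z_{j_i}k_{t_i}.\tag{2}$$
Let $V$ be the variance of $Z$ when $z$ is fixed and the key is drawn afresh. The detector flags the text if $Z^2>T^7V$ in some rectangle.

Dynamic programming computes $Z$ with states $(i,j_i,t_i)$. In the expansion of $V$, only pairs of chains with identical key positions survive, so states $(i,j_i,j_i',t_i)$ suffice. Detection therefore takes polynomial time.

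**Theorem 4.1.** *There are absolute constants $c>0$ and $T_0$ with the following property. Suppose $T\ge T_0$, every $\eta_j\ge\eta$, and*
$$1\le L\le c\,\eta^2\log T\log\log T .$$
*Then the detector has false positive rate at most $1/T$. It flags the output of any padding attack with overhead $L$ with probability at least $1-1/T$.*

The proof is in Appendix B. Together with (1), it gives part 2 of Theorem 1.1.

**Remark.** The two logarithms have an intuitive source. A schedule of average slope $L$ has only $L$ units of slope to lose over $\log T$ scales. It must contain a stretch where descending $g$ scales loses at most about $gL/\log T$. In that stretch, scale $g$ supplies signal of order $\log T/(gL)$. Summing over $g$ produces the factor $\log\log T$.

## 5 Pseudorandom keys

A watermark with a short key may produce output that is only computationally indistinguishable from the model's. Pseudorandom codes (Christ & Gunn, 2024) are the main example. On fair bits this does not help, because the success of our attack can be certified without the key.

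**Corollary 5.1.** *Consider any keyed binary encoder whose output no polynomial-time test distinguishes from uniform with advantage more than $o(1)$. There is a channel, independent of the input and the key, that keeps $\Omega(n/(\log n\log\log n))$ of the $n$ bits in order and deletes the rest, after which every detector with false positive rate $\alpha$ fires with probability at most $\alpha+o(1)$.*

*Proof.* Use Algorithm 1 with $q=2$ and $\varepsilon^{-2}=\log T$, for the largest power of two $T$ whose length bound is at most $n$. For a fixed input $x$, the $\chi^2$ divergence of the output from uniform is
$$\Gamma(x)=2^T\,\mathbb P\big[x_{a(j)}=x_{a'(j)}\text{ for all }j\big]-1 .$$
For uniform $x$, Lemma 3.1 and Theorem 3.2 give $\mathbb E\,\Gamma\le\varepsilon^2$. Hence $\Gamma\le\varepsilon$ with probability at least $1-\varepsilon$.

We can compute $\Gamma$ by dynamic programming on the tree. For each of the two schedules, the state at a node consists of its credit history and the sum of the offsets on its root path. The history determines the total leaf credit to the left of the node, since a depth-$i$ node of credit $X$ has leaf credits summing to $s_i(X+m-i)$. There are at most $\prod_{i\le m}b(i)\le T$ histories and at most $n$ offset sums. Given their states, disjoint subtrees are independent.

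So "$\Gamma(x)\le\varepsilon$" is a polynomial-time test, and the encoder passes it with probability $1-o(1)$. For any key and any $x$ that passes, the output is within total variation $\sqrt\varepsilon$ of uniform. ∎

## 6 Stronger generative attacks

**Ciphers.** An attacker may have the model emit $\pi_t(y_j)$ in place of $y_j$, where the permutation $\pi_t$ depends on secret coins and earlier tokens. This includes a one-time pad.

To resist this, change the partition in Algorithm 2. Group tokens of equal probability, give each group one interval, and sort the groups by token probability. The sampler chooses uniformly within the selected group. The detector draws its point from the group's interval.

This partition is unchanged by $\pi_t$, so Theorem 4.1 applies as it stands. In (1), the largest token probability becomes the largest group probability. Some such condition is necessary: for a uniform distribution, a fresh random permutation makes the payload token independent of the key.

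**Adaptive schedules and uneven entropy.** An instruction such as "add an emoji after every word" makes the schedule depend on the text. Call an attack *adaptive* if it decides whether step $t$ is payload using its coins and $x_{<t}$. It must still finish within $LT$ steps. We also allow deterministic tokens, and ask only for entropy on average.

**Theorem 6.1.** *Fix $L\ge1$ and $\eta>0$. For all large $T$, Algorithm 2 has a polynomial-time detector with false positive rate at most $\exp(-T^{1/4})$ such that, for every model and every adaptive attack with overhead $L$,*
$$\mathbb P\Big[\sum_j\eta_j\ge\eta T\ \text{ and }\ y\text{ is not flagged}\Big]\le\exp(-T^{1/4}).$$
*With the sorted partition, the same holds when the attack also uses a cipher.*

The proof is in Appendix C.

## 7 Related Work

**Robust watermarks.** Kuditipudi et al. (2024) align a text with a key sequence by edit distance. Christ & Gunn (2024) and Mazor et al. (2026) give undetectable schemes that tolerate random deletions. Golowich & Moitra (2024) tolerate adversarial edits when the alphabet and the entropy per token grow with the security parameter. Wang et al. (2026) design a deletion-robust scheme and test it against the emoji attack. A recent preprint (arXiv:2612.45116) finds thresholds for black-box transformations between pseudorandom codes under oblivious edits. Our limit applies to all encoders. We know of no earlier distortion-free scheme that handles every schedule of arbitrary constant overhead at constant entropy per token. Unlike the undetectable schemes, ours needs a fresh key sequence for each response.

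**Generic removal.** Christ, Gunn & Zamir (2024) remove undetectable watermarks with one query per token, using a model that can continue any given prefix. Zhang et al. (2024) use a quality oracle and a mixing perturbation oracle. Our attack uses a single query and neither oracle, but it asks more of the model's ability to follow instructions.

**Oblivious deletions.** Guruswami & Li (2018) construct codes against any constant fraction of oblivious deletions. They are free to design the codewords, whereas a distortion-free watermark must imitate its source.

**Hidden paths.** The closest mathematical predecessor is Arias-Castro et al. (2008), who detect a path in a lattice of Gaussian noise. They use harmonic weights for detection and a second-moment argument for impossibility, with a polylogarithmic gap between the two bounds. Their hard instances are the unpredictable paths of Benjamini et al. (1998) and Häggström & Mossel (1998). Our overlap reduction and multiscale offsets follow these ideas. The credit process resembles a Mandelbrot cascade (Kahane & Peyrière, 1976). Amplifying a weak signal by counting paths is familiar from community detection (Massoulié, 2014), and the penalized minimum in Appendix B is in the spirit of Ekeland (1974).

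## 8 Conclusion

For distortion-free watermarks, padding has a definite price. No constant overhead defeats every watermark. For models with finitely many next-token distributions, none deterministic, an overhead of order $\log T\log\log T$ is both necessary and sufficient when the schedule is fixed in advance. To go further, a provider must distort the model or take account of what the prompt asks for.

Several questions remain. What is the threshold for adaptive schedules? We have shown only that it is unbounded and at most $O(\log T\log\log T)$. Can the threshold be reached by a stateless undetectable scheme? How much padding can be survived by a detector that has no access to the model?

## References

- Arias-Castro, E., Candès, E., Helgason, H., and Zeitouni, O. Searching for a trail of evidence in a maze. *Annals of Statistics*, 2008.
- Benjamini, I., Pemantle, R., and Peres, Y. Unpredictable paths and percolation. *Annals of Probability*, 1998.
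- Christ, M. and Gunn, S. Pseudorandom error-correcting codes. *CRYPTO*, 2024.
- Christ, M., Gunn, S., and Zamir, O. Undetectable watermarks for language models. *COLT*, 2024.
- Ekeland, I. On the variational principle. *J. Math. Anal. Appl.*, 1974.
- Exact black-box thresholds for edit-resilient pseudorandom codes. arXiv:2612.45116.
- Golowich, N. and Moitra, A. Edit distance robust watermarks via indexing pseudorandom codes. *NeurIPS*, 2024.
- Goodside, R. The emoji attack, 2023. Reported in Section 7 of Kirchenbauer et al. (2023).
- Guruswami, V. and Li, R. Coding against deletions in oblivious and online models. *SODA*, 2018.
- Häggström, O. and Mossel, E. Nearest-neighbor walks with low predictability profile and percolation in $2+\epsilon$ dimensions. *Annals of Probability*, 1998.
- Hu, Z., Chen, L., Wu, X., Wu, Y., Zhang, H., and Huang, H. Unbiased watermark for large language models. *ICLR*, 2024.
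- Kahane, J.-P. and Peyrière, J. Sur certaines martingales de Benoit Mandelbrot. *Advances in Mathematics*, 1976.
- Kirchenbauer, J., Geiping, J., Wen, Y., Katz, J., Miers, I., and Goldstein, T. A watermark for large language models. *ICML*, 2023. arXiv:2301.10226.
- Kuditipudi, R., Thickstun, J., Hashimoto, T., and Liang, P. Robust distortion-free watermarks for language models. *TMLR*, 2024.
- Massoulié, L. Community detection thresholds and the weak Ramanujan property. *STOC*, 2014.
- Mazor, N., Morgan, A., and Pass, R. Can we watermark low-entropy LLM outputs? arXiv:2604.12051, 2026.
- O'Donnell, R. *Analysis of Boolean Functions*. Cambridge University Press, 2014.
- Wang, Y., Chen, B., Wang, Y., Zhao, J., Chen, Y., and He, T. RMCW: A deletion-robust watermark based on Reed–Muller codes for language models. arXiv:2610.02817, 2026.
- Zhang, H., Edelman, B., Francati, D., Venturi, D., Ateniese, G., and Barak, B. Watermarks in the sand. *ICML*, 2024. arXiv:2311.04378.
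- Zhao, X., Ananth, P., Li, L., and Wang, Y.-X. Provable robust watermarking for AI-generated text. *ICLR*, 2024.

## A Proof of Theorem 3.2

We need two lemmas. The first shows that the credit is unpredictable after every possible history. The second controls the offset sizes.

**Lemma A.1.** *Along any fixed path from the root, $X_i\ge1$ for $i\ge1$. For all $i\ge0$, $1\le g\le m-i$ and $x$,*
$$\mathbb P[X_{i+g}=x\mid X_0,\dots,X_i]\le 528/g .$$

*Proof.* Along the path, $X_t=X_{t-1}+1+\Delta_t$, where $\Delta_t$ is conditionally uniform and symmetric. Call $(t-b(t),t]$ the block of $t$, and put $G_t=X_t-X_{t-b(t)}$. Then
$$Y_t=1+\sum_{h\ge0:\ 2^h<b(t)}G_{t-2^h},\qquad G_t=Y_t+\Delta_t\ge\tfrac34Y_t .\tag{3}$$
By induction, these quantities are positive integers. So is $X_i$ for $i\ge1$, since it is a sum of them.

By (3), $G_t$ is generated entirely within its block, independently of everything before that block. It has mean $b(t)$ and variance at most
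$$\frac1{16}\sum_{t'\text{ in the block}}b(t')^2\le \frac{b(t)^2}8 .$$

We next bound $\mathbb E[1/G_t]$. Let $b(t)=2^\ell$ and $1\le h\le\ell$. The block contains $2^{h-1}$ indices $t'$ with $b(t')=2^{\ell-h}$, and their blocks are disjoint. Each is reached by at most $h$ applications of (3). Therefore $G_t\ge(3/4)^h\sum_{t'}G_{t'}$. The sum has mean $2^{\ell-1}$ and variance at most $2^{h-1}4^{\ell-h}/8$. Chebyshev's inequality gives
$$\mathbb P\big[G_t<(3/4)^h\,2^{\ell-2}\big]\le2^{-h}.$$
For $h=\ell$ the sum is deterministic, so the inequality also holds for $h>\ell$. It is trivial for $\ell=0$, where $G_t=1$. Consequently
$$\mathbb E\big[2^{\ell-2}/G_t\big]\le\tfrac43+\sum_{h\ge1}(4/3)^{h+1}2^{-h}=4,$$
that is, $\mathbb E[1/G_t]\le16/b(t)$.

The lemma is trivial for $g<4$. Otherwise choose a power of two $M$ with $g/4<M\le g/2$, and let $t$ be the largest multiple of $M$ not exceeding $i+g$. Then $t-M\ge i$.

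Every index in $(t,i+g]$ has its block inside that interval. Hence $X_{i+g}-X_t$ is independent of $X_0,\dots,X_t$, and it suffices to bound the point probabilities of $X_t$. Given $X_0,\dots,X_{t-1}$, these are at most
$$\frac4{\min(Y_t,b(t))}\le\frac4{G_{t-M/2}}+\frac4M .$$
The block of $t-M/2$ is $(t-M,t-M/2]$, which lies after time $i$. Given $X_0,\dots,X_i$, the right side therefore has mean at most $132/M\le528/g$. ∎

For $-1\le i<h<m$, define
$$\varphi(i,h)=\min\big(1,\ w_{h+1}^2/(h-i)\big).$$

**Lemma A.2.** *We have $\sum_{h=1}^mw_h=O(m)$. There is an absolute constant $C_2$ such that, for every $i$,*
$$\sum_{i<h<m}\varphi(i,h)/w_{h+1}\le C_2\log(2m).$$

*Proof.* Assign each index $h$ to the largest $t\in[h,m]$ maximizing $2^{-t/2}b(t)$. The values $w_h$ assigned to a given $t$ are distinct terms of a geometric progression with ratio $2^{-1/4}$, starting at $\sqrt{b(t)}$. Hence $\sum_hw_h=O\big(\sum_{t\le m}\sqrt{b(t)}\big)=O(m)$.

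For the second claim, fix a power of two $M$ and consider the terms with $M\le h-i<2M$. Each is at most $\min(1/w_{h+1},\,w_{h+1}/M)$. Summing geometric series, the terms assigned to one $t$ total
$$O\big(\sqrt{\min(b(t),M)}\,/M\big).$$
The indices $h+1$ lie in a window of $M$ consecutive integers. They are assigned to values $t$ in this window and to at most one value beyond it. The sum of $\sqrt{\min(b(t),M)}$ over any $M$ consecutive positive integers is $O(M)$. So each $M$ contributes $O(1)$, and there are $O(\log(2m))$ choices of $M$. ∎

*Proof of Theorem 3.2.*

**Length.** In the formula for $a(j)$, the first sum is positive and strictly increasing by Lemma A.1. Every other term is nonnegative and nondecreasing. The leaf credits sum to $Tm$. Thus
$$a(T)\le\kappa Tm+\omega_0+2\kappa T\sum_{i\ge1}w_i ,$$
and Lemma A.2 gives the stated bound.

**Meeting twice constrains the credit.** Suppose that $a$ and $a'$ agree at $j<j'$, whose lowest common ancestor $v$ has depth $i$. A leaf $l$ below $v$ has credit $X_v+(m-i)+\sum_{h>i}\Delta_h(l)$.

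The sum of $\Delta_h(l)$ vanishes over every complete node of depth $h-1$. Its sum over an interval of leaves therefore has absolute value at most $s_hb(h)/2$. Subtracting the equations $a(j)=a'(j)$ and $a(j')=a'(j')$, and using $\omega_h\le2\kappa s_hw_h$, we obtain
$$(j'-j)\,|X_v-X'_v|\le\sum_{h>i}s_h\big(b(h)+4w_h\big)\le9s_iw_{i+1}^2 .\tag{4}$$
The last step uses that $b(h)$ and $w_h$ are both at most $2^{(h-i-1)/2}w_{i+1}^2$.

**Meeting on a given set.** Fix a nonempty set $J$ of leaves. Call a node *branching* if both of its children contain elements of $J$. There are $|J|-1$ such nodes. For a branching node $v$, define:

- $i(v)$, its depth;
- $i_0(v)$, the depth of its nearest branching proper ancestor, or $-1$ if there is none;
- $d_v$, the distance between the centers of the lowest common ancestors of $J$ in its left child and in its right child.

The extreme elements of $J$ below $v$ are at least $d_v$ apart, and $d_v\le s_{i(v)}$.

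Condition on all the randomness of $a'$. If $a=a'$ on $J$, then (4) confines each branching credit $X_v$ to a fixed set of at most $19\,w_{i(v)+1}^2s_{i(v)}/d_v$ integers.

Expose these credits in order of depth. After the draw at the preceding branching node, there are $i(v)-i_0(v)-1$ fresh steps on the path to $v$. By Lemma A.1, every conditional point probability of $X_v$ is at most $1056/(i(v)-i_0(v))$. So the constraints all hold with probability at most
$$\prod_vC_1\,\frac{s_{i(v)}}{d_v}\,\varphi(i_0(v),i(v)),$$
where $C_1$ is an absolute constant.

Now fix all credits, and all offsets except those of the root and of the right children of branching nodes. Go through $J$ from left to right. Agreement at the first element determines the root offset. Agreement at each later element determines one new offset, namely that of the right child of its lowest common ancestor with the preceding element. Therefore
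$$\mathbb P[a=a'\text{ on }J]\le\frac1{\omega_0}\prod_{v\text{ branching}}\frac{C_1s_{i(v)}}{d_v\,\omega_{i(v)+1}}\,\varphi(i_0(v),i(v)).\tag{5}$$

**Summing over sets.** Put $\theta=q-1$. Then
$$\mathbb E\,q^{\operatorname{ov}(a,a')}-1=\sum_{J\ne\emptyset}\theta^{|J|}\,\mathbb P[a=a'\text{ on }J].$$
Give $J$ the weight $\theta^{|J|-1}$ times the product in (5), omitting the factor $\varphi$ of its top branching node. Let $s_if_i$ be the total weight of the sets whose lowest common ancestor is a given node of depth $i$. Thus $f_m=1$. Define
$$R_i=1+\sum_{i<h<m}\varphi(i,h)f_h .$$

Take a node $v$ of depth $i<m$, and fix the depths of the two ancestors that define $d_v$. Their centers lie at distances $x$ and $x'$ from the midpoint of $v$, and $d_v=x+x'\ge2\sqrt{xx'}$. The possible values of $x$ are the midpoints of an equal partition of $[0,s_{i+1}]$. By convexity, the average of $x^{-1/2}$ is at most $2s_{i+1}^{-1/2}$. The same holds for $x'$, so the average of $s_i/d_v$ is at most $4$.

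Each child of $v$ contains $s_{i+1}/s_h$ nodes of depth $h$. Summing over the two depths gives
$$s_if_i\le\frac{4C_1\theta}{\omega_{i+1}}\,(s_{i+1}R_i)^2,\qquad\text{so}\qquad f_i\le\frac{2C_1\theta R_i^2}{\kappa\,w_{i+1}} .$$

Take $C_0=8C_1C_2$. We have $R_{m-1}=1$. If $R_h\le2$ for all $i<h<m$, then Lemma A.2 gives
$$R_i\le1+8C_1C_2\theta\log(2m)/\kappa\le2 .$$
By downward induction $R_{-1}\le2$. Summing (5) over the position and depth of the top node, we conclude that
$$\mathbb E\,q^{\operatorname{ov}(a,a')}-1\le\theta TR_{-1}/\omega_0\le\varepsilon^2.\qquad∎$$

## B Proof of Theorem 4.1

Throughout, $T$ is large, and in particular $n\le T^2$.

**False positives.** For a fixed text, $z$ is independent of the key. Given $z$, each statistic $Z$ has mean zero and variance $V$. There are at most $T^6$ rectangles, so Chebyshev's inequality gives a false positive rate of at most $1/T$.

**The law under attack.** Condition on the attacker's coins, which fixes $a$. To a filler position $t$ attach the variable $k_t$. To a payload position $t=a(j)$ attach the pair $(k_t,z_j)$. Given the past, each pair consists of two uniform signs with correlation $\eta$, and this determines its law. The attached variables are therefore independent, and every atom has probability at least $1/8$.

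**Finding predictable stretches.** Cut the payload into disjoint pieces of $B+1$ consecutive indices. Since $a(T)\le LT$, at least $\sqrt T/2$ pieces have average slope at most $4L$. In each such piece, choose $u<v$ to minimize
$$\frac{a(v)-a(u)}{v-u}+\delta\log\frac B{v-u}.$$
We study the rectangle $[u,v]\times[a(u),a(v)]$. The minimum is at most $4L$, so $\lambda\le4L$ and $s\ge\sqrt B\ge T^{1/5}$.

Call $d$ *admissible* if $\sqrt s\le d\le s/\log^2T$. For admissible $d$ and $u\le j\le v-d$, minimality gives
$$E(j,d):=a(j+d)-a(j)-\lambda d+\tau_d\ \ge0 .$$
Each gap of the schedule occurs in at most $d$ of the differences $a(j+d)-a(j)$. Hence
$$\sum_jE(j,d)\le d\lambda s-(s-d+1)\lambda d+s\tau_d\le\lambda d^2+s\tau_d\le2s\tau_d .\tag{6}$$
The last step uses $\lambda d\le4Ls/\log^2T\le\delta s$.

Let $\Lambda=\sum_d1/\tau_d$, summed over admissible $d$. Comparison with an integral gives $\Lambda=(1+o(1))\delta^{-1}\log\log T$. Thus
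$$\Lambda\ge\frac{\log T\log\log T}{40L}\ge\frac1{40c\eta^2}.\tag{7}$$

**The mean.** A product of signs in (2) has mean $\eta^{r+1}$ if $t_i=a(j_i)$ for all $i$. Otherwise some sign is unmatched and the mean is zero.

Choose $j_0$ uniformly from $\{u,\dots,u+\lfloor s/2\rfloor\}$. Take $r$ independent admissible steps $d_i$, each equal to $d$ with probability $1/(\Lambda\tau_d)$. The resulting chain stays in $[u,v]$. Each $j_{i-1}$ is independent of $d_i$ and has point probabilities at most $2/s$. By (6), the mean of $E(j_{i-1},d_i)/\tau_{d_i}$ is at most $4$. Jensen's inequality now gives
$$\mathbb EZ\ge\eta^{r+1}\Lambda^r\,\mathbb E\exp\Big(-\sum_{i=1}^r\frac{E(j_{i-1},d_i)}{\tau_{d_i}}\Big)\ge\eta^{r+1}\Lambda^re^{-4r}.\tag{8}$$

**The threshold.** For admissible $d$ we have $\tau_d\ge1$, so a geometric sum gives $\sum_eW(d,e)^2\le2/\tau_d$. The $z_j$ are independent uniform signs. Hence $\mathbb EV$ is the sum of the squared chain weights, and
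$$\mathbb EV\le Tn(2\Lambda)^r\le T^3(2\Lambda)^r .$$
There are at most $\sqrt T$ chosen rectangles. By Markov's inequality, all of them satisfy $V\le T^5(2\Lambda)^r$, except with probability at most $T^{-3/2}$.

The hypothesis $L\ge1$ implies $\eta^2\ge1/T$. By (7) and (8), a sufficiently small absolute constant $c$ gives
$$\frac{(\mathbb EZ)^2}{(2\Lambda)^r}\ge\eta^2(80e^8c)^{-r}>2T^{12}.$$
So the text is flagged if, in addition, some chosen rectangle has $Z^2\ge(\mathbb EZ)^2/2$.

**Some rectangle succeeds.** We use the following hypercontractive inequality (O'Donnell, 2014, Theorem 10.21). Suppose $f$ is a sum of functions, each depending on at most $D$ of a family of independent finite random variables whose atoms have probability at least $\rho$. Then
$$\mathbb Ef^4\le(9/\rho)^D(\mathbb Ef^2)^2 .$$
For $Z$ we may take $D=2r+2$ and $\rho=1/8$. The Paley–Zygmund inequality gives
$$\mathbb P\big[Z^2\ge\tfrac12(\mathbb EZ)^2\big]\ge\mathbb P\big[Z^2\ge\tfrac12\mathbb EZ^2\big]\ge\tfrac14\,72^{-(2r+2)}\ge T^{-1/4}.$$
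The chosen rectangles involve disjoint sets of independent variables. They all fail with probability at most $\exp(-T^{1/4}/2)$. Adding $T^{-3/2}$ gives less than $1/T$. ∎

## C Proof of Theorem 6.1

Here we use the signs $z_j$ without the replacement step. The decision to use position $t$ precedes its sampling. Hence the $z_j$ are still independent uniform signs, and (1) still holds.

We may assume that $T=2^m$, $n=LT$, and $L$ is an integer. Otherwise, test the longest prefix and the longest suffix of power-of-two length. One of them carries half of $\sum_j\eta_j$, so $L$ and $\eta$ change only by constant factors. Set $a(0)=0$.

**Lemma C.1.** *Fix $L$ and $\gamma>0$. For large $T$, every schedule has a dyadic scale $s\in[T^{1/3},T^{2/3}]$ with the following property. The linear interpolation of $a$ at multiples of $s$ is within $\gamma s$ of $a(j)$ for all but $\gamma T$ indices $j$.*

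*Proof.* Choose $j$ uniformly. Let $\lambda_i$ be the slope of $a$ on the dyadic interval of length $s_i=2^{m-i}$ containing $(j-1,j]$. This is a positive martingale with $\lambda_0\le L$ and symmetric increments $\Delta_i$. For $|\Delta|\le\lambda$,
$$\tfrac12\big(\sqrt{\lambda+\Delta}+\sqrt{\lambda-\Delta}\big)\le\sqrt\lambda-\Delta^2/(8\lambda^{3/2}).$$
Telescoping gives $\sum_i\mathbb E[\Delta_i^2\lambda_{i-1}^{-3/2}]\le8\sqrt L$.

Put $u_i=\mathbb E|\Delta_i|^{1/2}$. Hölder's inequality gives $u_i^4\le L^{3/2}\,\mathbb E[\Delta_i^2\lambda_{i-1}^{-3/2}]$. Hence $\sum_iu_i\le m^{3/4}(8L^2)^{1/4}$.

The interpolation error $e_i$ at scale $s_i$ satisfies $|e_i|\le s_i\sum_{h\ge1}2^{-h}|\Delta_{i+h}|$. Therefore
$$\mathbb E|e_i/s_i|^{1/2}\le\sum_{h\ge1}2^{-h/2}u_{i+h}.$$
The average of the right side over $i\in[m/3,2m/3]$ is $O(\sqrt L\,m^{-1/4})$. Markov's inequality finishes the proof. ∎

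**The detector.** Fix a constant $M\ge1$ with $2(L+1)/M^2\le\eta/8$, and then a large constant power of two $H$. For each dyadic $s\in[T^{1/3},T^{2/3}]$, put $w=s/H$.

Cut both $z$ and $k$ into cells of length $w$. In each cell, replace by zero every sign that comes after the running sum first exceeds $M\sqrt w$ in absolute value. Call the results $\tilde z$ and $\tilde k$.

An *alignment* is a piecewise linear function $f:[0,T]\to[0,n]$ with $f(0)=0$ and slopes at least $1/2$. Its knots are the multiples of $s$, and its values there are multiples of $w$. There are at most $(eLH)^{T/s}$ alignments. Define
$$D_f=\sum_{j,t:\ |t-f(j)|\le2w}\tilde z_j\tilde k_t .$$
Flag the text if $D_f\ge\eta T/4$ for some $s$ and $f$. Since $D_f$ is a sum over the segments of $f$, dynamic programming finds its maximum in polynomial time.

**False positives.** For fixed $j$, the relevant $t$ form an interval of length $O(w)$. The same holds for the relevant $j$ when $t$ is fixed. Every sum of $\tilde z$ or of $\tilde k$ over such an interval is $O(M\sqrt w)$.

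For a fixed text, $D_f$ is therefore a martingale with $n$ increments of size $O(M\sqrt w)$. By Azuma's inequality, it deviates from zero by $\eta T/4$ with probability at most
$$2\exp\Big(-c'\frac{\eta^2H}{LM^2}\cdot\frac Ts\Big),\tag{9}$$
where $c'>0$ is absolute. For large $H$, a union bound over alignments and scales gives $O\big(m\exp(-T^{1/3})\big)$.

**Detection.** Under an attack, charge each term $\tilde z_j\tilde k_t$ to the time $\max(t,a(j))$. Whether a sign is zeroed is determined before it is drawn. Terms with $t\ne a(j)$ have conditional mean zero. A term with $t=a(j)$ has conditional mean $\eta_j$, unless one of its signs is zeroed.

Let $A_f$ be the sum of $\eta_j$ over those $j$ for which $|a(j)-f(j)|\le2w$ and neither $z_j$ nor $k_{a(j)}$ is zeroed. For each fixed $f$, the difference $D_f-A_f$ is a martingale with increments $O(M\sqrt w)$. The bound (9) applies to it. Outside an event of probability $O(m\exp(-T^{1/3}))$, we thus have $D_f\ge A_f-\eta T/4$ for all scales and alignments at once.

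By Kolmogorov's inequality, a cell is truncated with probability at most $1/M^2$. Within each of the two sequences, the cells are independent. By Hoeffding's inequality, at most $2(n+T)/M^2\le\eta T/8$ signs are zeroed at each scale, outside an event of probability $\exp(-\Omega(T^{1/3}))$.

Finally, apply Lemma C.1 to the realized schedule with $\gamma=\min(1/H,\eta/8)$. Round the values at the knots down to multiples of $w$. This gives an alignment $f$ that is within $2w$ of $a(j)$ for all but $\eta T/8$ indices. If $\sum_j\eta_j\ge\eta T$, then $A_f\ge3\eta T/4$. Hence $D_f\ge\eta T/2$, and the text is flagged. For large $T$, the exceptional probabilities sum to less than $\exp(-T^{1/4})$.

The argument uses only the conditional laws of the signs, so it also covers ciphers under the sorted partition. ∎
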